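# Robust Fairness Independent of the Number of Classes via Exponential Confusion Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral norm of the confusion matrix has become a training target for robust fairness, because it bounds the worst-class robust error up to a factor $\nu$. For $K$ classes the known guarantee is $\nu\le\sqrt K$, and in training the matrix is replaced by a surrogate chosen to be differentiable. We ask whether a better surrogate can remove the factor. If the network is left unchanged, it cannot: $\nu=\sqrt{K-1}$ for every pairwise margin loss. If the output biases may be adjusted afterwards, the answer depends on the loss, and we determine $\nu$ within a factor of 8 for every loss and every $K$. It stays bounded exactly when the loss dominates an exponential. It has order $\sqrt K$ for the 0–1, sigmoid and hinge losses, has order $\sqrt K/\ln K$ for the logistic loss, and equals 1 for the exponential loss. Existing spectral regularizers keep the factor $\sqrt K$, and minimizing the norm of the ordinary confusion matrix can multiply the worst-class error by nearly $K-1$. Finally, we prove a PAC-Bayesian bound with $\nu=1$ and only logarithmic explicit dependence on $K$.

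## 1 Introduction

Adversarially trained networks often protect some classes much better than others (Xu et al., 2021). The study of robust fairness therefore measures a model by the robust error of its worst class.

Jin et al. (2025a) bound this error by $\nu$ times the spectral norm of an empirical confusion matrix, plus a complexity term, and regularize that norm during training. The approach has been extended to smoothed classifiers (Jin et al., 2025b) and long-tailed recognition (Zhu et al., 2026). All three works rest on a comparison of matrix norms that gives $\nu\le\sqrt K$. On random $10\times10$ confusion matrices, Jin et al. (2025a) observe values of at most 1.16.

However, $\nu$ can be large for just the models that one wants to detect. Suppose one class is always misclassified and its errors are spread evenly over the others. The worst-class error is 1, while the spectral norm can be as small as $1/\sqrt{K-1}$. One might repair such a model by raising the bias of the failing class. Whether this works depends on how close the correctly classified examples of other classes are to being mistaken for it. The ordinary confusion matrix does not record this, but a matrix of surrogate losses can.

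In this work, we ask: **for which losses does a small confusional spectral norm guarantee that the network is one bias vector away from a small worst-class error?** We answer this for all losses, and we also answer the version in which any change of classifier is allowed. Tab. 1 gives examples.

**Table 1:** The best factor between the worst-class robust error and the spectral norm.

| Loss $\ell(s)$ | Network unchanged | Biases adjusted | Any classifier |
|---|---|---|---|
| 0–1, sigmoid, hinge | $\sqrt{K-1}$ | $\Theta(\sqrt K)$ | $\Theta(\sqrt K)$ |
| $\log_2(1+e^s)$ | $\sqrt{K-1}$ | $\Theta(\sqrt K/\ln K)$ | $\Theta(\sqrt K/\ln K)$ |
| $\min(e^s,e^{as})$, $0<a<1$ | $\sqrt{K-1}$ | $\Theta(K^{\frac{1-a}{2+2a}})$ | $\Theta(K^{\frac{1-a}{2+2a}})$ |
| $s+\sqrt{1+s^2}$ | $\sqrt{K-1}$ | $\Theta(K^{1/4}/\sqrt{\ln K})$ | $\Theta(1)$ |
| $e^s$ | $\sqrt{K-1}$ | $1$ | $1$ |

Our contributions are the following.

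- We give a formula for the best factor, valid up to absolute constants for every loss and every $K$. For bias adjustment we also find its exact limit as $K\to\infty$. (Sec. 3)
- We show that existing spectral regularizers cannot avoid the factor $\sqrt K$. We characterize exponential losses as the only ones, up to constant factors, for which the spectral and worst-class objectives agree after bias adjustment. For the exponential loss we prove a generalization bound with $\nu=1$. (Sec. 4)

## 2 Preliminaries

**Basic setting.** There are $K\ge2$ labels, and $\mathcal D_j$ is the law of the input $x\in\mathbb R^d$ given label $j$. A classifier is a continuous map $f:\mathbb R^d\to\mathbb R^K$. It misclassifies $(x,j)$ if $f_i(x)\ge f_j(x)$ for some $i\ne j$. For $b\in\mathbb R^K$, the classifier $f+b$ has its output biases shifted by $b$. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_1$ is the largest absolute column sum. Inequalities between vectors are coordinatewise.

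The ordinary confusion matrix $\mathcal C$ has zero diagonal. Its entry $(i,j)$ is the probability that an example of class $j$ is misclassified with $i$ as the highest-scoring wrong class. Ties between wrong classes are broken by a fixed rule.

**PAC-Bayes.** Let $P$ be a prior and $Q$ a posterior on network weights. Let $m$ be the size of the smallest class in the training set $\mathcal S$. Combining the bound of Morvant et al. (2012) with $\nu\le\sqrt K$ gives, for $m>8K$ and with probability at least $1-\delta$,
$$
\|\mathcal C^Q_{\mathcal D}\|_1\le\sqrt K\,\|\mathcal C^Q_{\mathcal S}\|_2+K\sqrt{\frac{8\,[D_{\rm KL}(Q\|P)+\ln\frac{m}{4\delta}]}{m-8K}}, \tag{1}
$$
where $\mathcal C^Q$ is the confusion matrix averaged over $Q$. Jin et al. (2025a) develop a deterministic adversarial version. We quote (1) only for comparison.

**Adversarial setting.** Fix a norm on $\mathbb R^d$ and a radius $\epsilon\ge0$. An attack is a measurable map $A$ with $\|A(x,j)-x\|\le\epsilon$. Let $e_j(f)$ be the probability, for $x\sim\mathcal D_j$, that $f$ misclassifies $(x',j)$ for some $x'$ within distance $\epsilon$ of $x$. The worst-class robust error is
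$$\mathrm{Err}(f)=\max_j e_j(f).$$
By the measurable maximum theorem, every classifier has an optimal attack, which succeeds wherever success is possible.

A *loss* is a nondecreasing, right-continuous function $\ell:\mathbb R\to[0,\infty)$ with $\ell(0)=1$ and $\ell(s)\to0$ as $s\to-\infty$. Its confusion matrix has zero diagonal and entries
$$
\mathcal L^{f,A}_{ij}=\mathbb E_{x\sim\mathcal D_j}\,\ell\big(f_i(x')-f_j(x')\big),\qquad x'=A(x,j),\quad i\neq j .
$$
The robust confusional spectral norm is $\sigma(f)=\sup_A\|\mathcal L^{f,A}\|_2$. Further related work is discussed in App. A.

**Problem definition.** Given $\ell$ and $K$, let $\nu_0\ge\nu_{\rm bias}\ge\nu_{\rm any}$ be the smallest constants such that, for all distributions and all $f$,
$$
\mathrm{Err}(f)\le\nu_0\,\sigma(f),\qquad \inf_{b}\mathrm{Err}(f+b)\le\nu_{\rm bias}\,\sigma(f),\qquad \inf_{g}\mathrm{Err}(g)\le\nu_{\rm any}\,\sigma(f).
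$$
The last infimum is over all classifiers. Our goal is to determine these constants.

## 3 Worst-class robust error after bias adjustment

The answer is expressed through a one-dimensional problem. An *excursion* is a real sequence $(s_1,\dots,s_n)$, with $n\ge2$, whose partial sums are nonnegative and whose total is zero. Put $\Pi_k=\ell(s_1)\cdots\ell(s_k)$ and define
$$
\mathrm{cost}(s_1,\dots,s_n)=\max\Big\{\Pi_n^{1/n},\ \max_{1\le k<n}\big(\Pi_k/\sqrt K\big)^{1/k}\Big\}.
$$
Let $\kappa$ be the infimum of the cost over all excursions. Let $\kappa_2$ be its infimum over two-step excursions, that is,
$$
\kappa_2=\inf_{s\ge0}\max\Big\{\sqrt{\ell(s)\ell(-s)},\ \ell(s)/\sqrt K\Big\}.
$$
Since $\ell(s_1)\ge1$, we have $1/\sqrt K\le\kappa\le\kappa_2\le1$.

**Remark 1 (Difference with previous work).** Earlier bounds compare two norms of one matrix, and part (a) below shows that this cannot be improved by changing the loss. We compare the spectral norm of one classifier with the error of a shifted classifier. To our knowledge, this gives the first confusional spectral bound on the worst-class robust error whose factor is independent of $K$.

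**Proposition 3.1.** *For every loss $\ell$, every $K\ge2$ and every $\epsilon\ge0$, the following hold.*

*(a) $\nu_0=\sqrt{K-1}$.*

*(b) The other two constants satisfy*
$$
\frac1{2\kappa}\le\nu_{\rm bias}\le\frac4\kappa,\qquad\qquad \frac1{2\kappa_2}\le\nu_{\rm any}\le\frac4{\kappa_2}.
$$

*(c) Let $c_\ell=\sup_{\lambda>0}\inf_{s\in\mathbb R}e^{-\lambda s}\ell(s)$. Then, with $1/0=\infty$,*
$$
\sup_K\nu_{\rm bias}=\lim_{K\to\infty}\nu_{\rm bias}=1/c_\ell .
$$
*In particular, $\nu_{\rm bias}$ is bounded in $K$ if and only if there are $c,\lambda>0$ with $\ell(s)\ge ce^{\lambda s}$ for all $s$.*

*(d) $\nu_{\rm any}$ is bounded in $K$ if and only if $\inf_s\ell(s)\ell(-s)>0$.*

*Proof.* See Sec. 3.1 and App. E, which also derives Tab. 1. $\square$

**Remark 2.** The condition in (c) constrains both tails. The loss must grow exponentially on confident errors, and it must not decay at a faster rate on confident correct predictions. For a given $K$, unbounded losses are not needed: the clipped loss $\min(e^s,2\sqrt K)$ has $\nu_{\rm bias}\le2$. This clipping level has the optimal order, since $\ell\le M$ forces $\nu_{\rm any}\ge\sqrt K/(2M)$. Both claims are proved in App. E.

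### 3.1 Sketch of Proof

The first step converts the spectral norm into class weights that work against all attacks at once. For $v\ge0$ define
$$T_j(v)=\sup_A\sum_{i}v_i\,\mathcal L^{f,A}_{ij}.$$

**Lemma 3.2.** *Let $\tau>\sigma(f)$. Among the vectors of positive integers satisfying $T_j(v)<\tau v_j$ for all $j$, there is a coordinatewise least one. It is reached by iterating $v_j\leftarrow1+\lfloor T_j(v)/\tau\rfloor$ from the all-ones vector, and it satisfies*
$$\|v\|_2\le\sqrt K\,\frac{\tau}{\tau-\sigma(f)}.$$

*Proof.* See App. B. $\square$

A large weight marks a class that needs help. The next lemma gives that help by moving the decision threshold between each pair of classes.

**Lemma 3.3.** *Let $v$ be as in Lem. 3.2, let $c>0$, and suppose that real thresholds $t_{ij}$ satisfy*
$$
\ell(t_{ij})\ge c\,v_j/v_i\qquad\text{for all } i\ne j. \tag{2}
$$
*(i) If $t_{ij}=b_j-b_i$, then $\mathrm{Err}(f+b)\le\tau/c$.*

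*(ii) If $t_{ij}=-t_{ji}$, then the classifier $g_j=\min_{i\ne j}(f_j-f_i+t_{ij})$ has $\mathrm{Err}(g)\le\tau/c$.*

*Proof.* See App. B. $\square$

For the exponential loss, $b=\ln v$ satisfies (2) with $c=1$. For a general loss, (2) is a system of difference constraints on $b$. Such a system is infeasible only if it fails along a cycle, and this cycle gives an excursion. For thresholds of type (ii), only cycles with two steps matter.

**Lemma 3.4.** *If $1\le v_j\le2\sqrt K$ for all $j$, then (2) has a solution of type (i) with $c=\kappa/2$, and one of type (ii) with $c=\kappa_2/2$.*

*Proof.* See App. C. $\square$

These lemmas give the upper bounds. For the lower bounds, we arrange groups of classes in a ring, with each group confused with the next. No bias vector can help every group against its successor, yet suitable group sizes make the spectral norm small.

**Lemma 3.5.** *Let $n\ge2$ and $s_1+\dots+s_n=0$. Let $N_0,\dots,N_{n-1}$ be positive integers with sum at most $K$, and put $N_n=N_0$. For every $\eta>0$ there are a finitely supported distribution and a ReLU network $f$ such that $\mathrm{Err}(f+b)=1$ for all $b$, and*
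$$
\sigma(f)\le\max_{1\le k\le n}\ \ell(s_k)\sqrt{N_{k-1}/N_k}+\eta . \tag{3}
$$
*If $n=2$ and $N_0=1$, then $\mathrm{Err}(g)=1$ for every classifier $g$.*

*Proof.* See App. D. $\square$

To keep (3) near $c$ starting from $N_0=1$, group $k$ needs about $(\Pi_k/c^k)^2$ classes. The two terms in the cost of an excursion say that the ring can be closed and that its groups fit into $K$ classes. The upper and lower bounds therefore match.

## 4 Consequences for spectral regularization

### 4.1 Existing confusion matrices

The surrogate of Zhu et al. (2026) is entrywise at most the matrix of a sigmoid loss. With balanced classes, the lower bound in the first row of Tab. 1 therefore applies to it.

The matrices of Jin et al. (2025a) charge each example only to its highest-scoring wrong class. This convention forces the factor $\sqrt K$ whichever loss is charged. Call a zero-diagonal matrix *single-cell* if its entries are $\mathbb E_{x\sim\mathcal D_j}\psi_{ij}(f(x'))$, where

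- $\psi_{ij}(z)=0$ unless $z_i=\max_{l\ne j}z_l$, and
- $0\le\psi_{ij}(z)\le M\sum_{l\ne j}\ell(z_l-z_j)$ for some loss $\ell$ and some $M>0$.

Their $\gamma$-margin matrix is single-cell with $\ell(s)=\mathbb 1[s\ge-\gamma]$ and $M=1$. Their KL surrogate, which charges the cross-entropy of the margin-shifted logits, is single-cell with $\ell(s)=e^s$ and $M=e^\gamma$.

**Proposition 4.1.** *For $K\ge3$ and any single-cell matrix, there are a distribution and a network whose matrix has spectral norm at most $3M/\sqrt{K-2}$ under every attack, although every classifier has worst-class error at least $1/2$.*

*Proof.* See App. F. $\square$

A loose bound could still have a good minimizer. For the ordinary confusion matrix this fails, and we can give the exact approximation ratio.

**Proposition 4.2.** *Let $S(f)=\sup_A\|\mathcal C^{f,A}\|_2$. If $S(f)\le S(g)$, then $\mathrm{Err}(f)\le(K-1)\,\mathrm{Err}(g)$.*

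*Conversely, for every integer $N\ge2$ there are a distribution and a classifier $g$, minimizing the average class error, such that $S$ attains its minimum over all classifiers and every minimizer $f$ satisfies*
$$\mathrm{Err}(f)\ge(1-1/N)(K-1)\,\mathrm{Err}(g)>0 .$$

*Proof.* See App. F. $\square$

### 4.2 The exponential confusion matrix

Prop. 3.1 suggests regularizing the full exponential matrix and adjusting the biases at the end. On a fixed set of examples, clean or adversarial, we can say exactly what this procedure optimizes. Fixing the examples amounts to taking $\epsilon=0$. Write
$$\chi_p(f)=\inf_b\|\mathcal L^{f+b}\|_p,\qquad p=1,2.$$
Thus $\chi_1(f)$ is the best worst-class surrogate loss obtainable by adjusting the biases of $f$.

**Proposition 4.3.** *Let $\epsilon=0$. For $\ell(s)=e^s$ we have $\chi_1=\chi_2$. For a general loss, the following are equivalent.*

*(i) There is a constant $C$ such that $C^{-1}\chi_1\le\chi_2\le C\chi_1$ for all $K$, all distributions and all $f$.*

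*(ii) For some $\lambda>0$, the function $e^{-\lambda s}\ell(s)$ lies between two positive constants.*

*Proof.* See App. G. $\square$

**Remark 3.** The identity $\chi_1=\chi_2$ is an application of classical diagonal scaling (Stoer & Witzgall, 1962), and the new part is the converse. Consider any family of networks closed under bias shifts. By the identity, a minimizer of the exponential spectral norm becomes a minimizer of the worst-class exponential loss after one bias adjustment. The proof also shows why the adjustment is needed. The spectral norm is minimized halfway between the biases that equalize the column sums and those that equalize the row sums.

It remains to pass from training data to the population. The $K$ biases are fitted to the sample, so a direct union bound would add a term of order at least $\sqrt{K/m}$. We avoid it by using the *least* vector in Lem. 3.2. Given the network and the other classes' examples, this vector depends on the examples of one class through only two numbers.

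Let $f_w(x)$ be jointly continuous in $(w,x)$, and let $\ell(s)=e^s$. Write $\hat\sigma(f_w)$ for the value of $\sigma$ on the empirical distribution, and set $\tau=(\lceil m\hat\sigma(f_w)\rceil+1)/m$. If $\tau\le1$, let $b_w=\ln v$, where $v$ is given by Lem. 3.2 on the empirical distribution. Otherwise let $b_w=0$.

**Proposition 4.4.** *Condition on the training labels, with at least $m\ge1$ examples in each class. Let $P$ be independent of the training inputs. For any $\delta\in(0,1)$, with probability at least $1-\delta$, every posterior $Q$ satisfies*
$$
\underbrace{\mathbb E_{w\sim Q}\,\mathrm{Err}(f_w+b_w)}_{\text{worst-class robust error}}\le\underbrace{\mathbb E_{w\sim Q}\,\hat\sigma(f_w)}_{\text{spectral norm, }\nu=1}+\frac2m+\sqrt{\frac{D_{\rm KL}(Q\|P)+\ln(2K^{3/2}m^2/\delta)}{m}} .
$$

*Proof.* See App. H. $\square$

**Remark 4.** Compared with (1), this removes the factor $\sqrt K$ on the spectral norm, the factor $K$ on the complexity term, and the condition $m>8K$. Taking $Q=P$ to be a point mass certifies a fixed network from held-out data. The price is that the exponential matrix dominates the ordinary one entrywise and can be much larger, so neither bound is smaller on every instance. Prop. 3.1(c) shows that every loss with a bounded $\nu_{\rm bias}$ must pay a price of this kind.

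## 5 Conclusion

The surrogate loss in a confusion matrix determines how much its spectral norm says about robust fairness. We have quantified this dependence for every pairwise margin loss. Existing matrices lose a factor of order $\sqrt K$, while the full exponential matrix loses no factor once the output biases are adjusted. These are worst-case results, and they do not contradict the reported empirical gains of existing regularizers. Our upper bounds involve the supremum over attacks, which a heuristic attack may underestimate. We have not evaluated the exponential regularizer experimentally.

## A Related work

**Confusion matrix norms.** The operator norm was studied as an error measure by Morvant et al. (2012), Ralaivola (2012), and Machart & Ralaivola (2012). The latter two use matrices of surrogate losses. Koço & Capponi (2013) use pairwise exponential losses and minimize the sum of the matrix entries as an upper bound on the squared norm. Li & Liu (2023) optimize the worst-class robust risk directly.

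**Bias adjustment.** Shifting logits after training is standard for imbalanced and shifted class priors (Menon et al., 2021; Wei et al., 2023). Zhu et al. (2023) obtain a shift from an eigenvector of a softmax confusion matrix, in order to estimate a label prior. These works do not relate the adjusted worst-class error to a spectral norm.

**Techniques.** Lem. 3.2 is an integer version of the Neumann series argument, for a family of matrices whose columns are chosen independently (see Blondel & Nesterov, 2009, for such families). Combining pairwise tests as in Lem. 3.3(ii) is classical in statistics (e.g., Birgé, 2006). Lem. 3.4 uses the standard cycle criterion for difference constraints (Cormen et al., 2009).

## B Proof of Lems. 3.2 and 3.3

**Lem. 3.2.** Write $\sigma=\sigma(f)$. The attack can be chosen separately for each label. Hence $T(v)$ is a limit of vectors of the form $(\mathcal L^{f,A})^\top v$, and $\|T(v)\|_2\le\sigma\|v\|_2$.

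Both $T$ and $F(v)=\mathbf 1+\lfloor T(v)/\tau\rfloor$ are monotone. For an integer vector $v$, the constraints $T_j(v)<\tau v_j$ are equivalent to $F(v)\le v$.

Since $F(\mathbf 1)\ge\mathbf 1$, the iterates from $\mathbf 1$ are nondecreasing. Moreover,
$$\|F(v)\|_2\le\sqrt K+(\sigma/\tau)\|v\|_2,$$
so by induction their norms are at most $\sqrt K\tau/(\tau-\sigma)$. Being integer vectors, they reach a fixed point. If $v'\ge\mathbf 1$ and $F(v')\le v'$, then every iterate is at most $v'$, again by induction. The fixed point is therefore the least solution. $\square$

**Lem. 3.3.** In case (i), put $g=f+b$. We claim that in both cases, if $g$ misclassifies $(x',j)$, then $f_i(x')-f_j(x')\ge t_{ij}$ for some $i\ne j$.

In case (i) this is the definition of an error. In case (ii), suppose there is no such $i$. Then $g_j(x')>0$, while $g_i(x')\le f_i(x')-f_j(x')-t_{ij}<0$ for each $i\ne j$. So $g$ is correct, which proves the claim.

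By (2), every error of $g$ on label $j$ therefore satisfies
$$\sum_{i\ne j}v_i\,\ell\big(f_i(x')-f_j(x')\big)\ge c\,v_j.$$
Taking expectations under an optimal attack on $g$ gives $c\,v_j\,e_j(g)\le T_j(v)<\tau v_j$. $\square$

## C Proof of Lem. 3.4

Let $d_{ij}=\min\{s:\ell(s)\ge c\,v_j/v_i\}$, with $d_{ij}=+\infty$ if the set is empty. A nonempty set has a finite minimum, because $\ell$ is right-continuous and tends to 0 at $-\infty$. Condition (2) reads $t_{ij}\ge d_{ij}$. Give the arc $j\to i$ the length $d_{ij}$.

Suppose a cycle $j_0\to j_1\to\dots\to j_n=j_0$ has positive length, possibly infinite. Then we can choose real numbers $s_k<d_{j_kj_{k-1}}$ with sum zero. Restart the cycle at a position where the partial sum is smallest, so that $(s_k)$ is an excursion. We have $\ell(s_k)<c\,v_{j_{k-1}}/v_{j_k}$, and the products telescope:
$$
\Pi_k<c^k\,v_{j_0}/v_{j_k}\le2\sqrt K\,c^k,\qquad \Pi_n<c^n .
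$$
This excursion has $n$ steps and cost less than $2c$.

For $c=\kappa/2$, there is thus no cycle of positive length. In particular every $d_{ij}$ is finite. Let $b_j$ be the greatest length of a walk starting at $j$, the empty walk included. This is finite, and $b_j\ge d_{ij}+b_i$, as required.

For $c=\kappa_2/2$, no two-step cycle has positive length, so $d_{ij}+d_{ji}\le0$. Then $t_{ij}=(d_{ij}-d_{ji})/2$ is antisymmetric and at least $d_{ij}$. $\square$

## D Proof of Lem. 3.5

All our examples are supported on finitely many *sites*. These are points whose $\epsilon$-balls have disjoint projections on the first coordinate. A piecewise linear function of that coordinate, which is a ReLU network, can take any prescribed constant score vector on each ball. Attacks have no effect on this network.

Scores that we do not specify equal $-H$, where $H$ is large. A *private site* of class $j$ carries only class $j$ and has $f_j=0$. Its contribution to $\mathcal L$ vanishes as $H\to\infty$.

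Take disjoint groups of classes $G_0,\dots,G_{n-1}$ with $|G_k|=N_k$, and set $G_n=G_0$. Put the remaining classes on private sites. Give each $i\in G_k$ the height $h_i=s_1+\dots+s_k$. This is consistent for $G_n=G_0$, since the total is zero.

For each unordered pair $\{i,j\}$ of classes in consecutive groups, create one site with $f_i=h_i$ and $f_j=h_j$. For $j\in G_{k-1}$, let $\mathcal D_j$ be uniform on the sites $\{i,j\}$ with $i\in G_k$.

As $H\to\infty$, the matrix $\mathcal L$ converges to a matrix supported on the blocks $G_k\times G_{k-1}$, with constant entries $\ell(s_k)/N_k$. These blocks occupy disjoint rows and disjoint columns. Block $k$ has norm $\ell(s_k)\sqrt{N_{k-1}/N_k}$, which gives (3) for large $H$.

Given $b$, choose a class $j$ in the ring that minimizes $h_j+b_j$. At every site $\{i,j\}$ we have $f_i+b_i\ge f_j+b_j$. Hence $e_j(f+b)=1$.

Finally, let $n=2$ and $G_0=\{1\}$. Each class $i\in G_1$ is a point mass at the site $\{1,i\}$, and class 1 is uniform on these same sites. A classifier that is correct on every class of $G_1$ is always wrong on class 1. Thus every classifier has worst-class error 1. $\square$

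## E Proof of Prop. 3.1 and Tab. 1

**(a)** Under an optimal attack on $f$, the error $e_j(f)$ is at most the sum of column $j$ of $\mathcal L^{f,A}$. This column has at most $K-1$ nonzero entries, so its sum is at most $\sqrt{K-1}\,\sigma(f)$.

For the converse, let class 1 be uniform on sites $x_2,\dots,x_K$, with $f_1=f_i=0$ at $x_i$. Put the other classes on private sites. Then $\mathrm{Err}(f)=1$, and $\sigma(f)\to1/\sqrt{K-1}$ as $H\to\infty$.

**(b), upper bounds.** For $\tau>2\sigma(f)$, Lem. 3.2 gives weights in $[1,2\sqrt K]$. Apply Lems. 3.4 and 3.3, and let $\tau\downarrow2\sigma(f)$.

**(b), lower bounds.** Take an excursion of cost $c$. Set $p_0=1$ and $p_k=\Pi_k^2/(2c^2)^k$. Then $p_k\le2^{-k}K$ for $1\le k<n$, and $p_n<1$. Let $r\ge1$ be the first index with $p_r\le1$.

If $r=1$, then $\sqrt2\,c\ge\ell(s_1)\ge1$. We apply Lem. 3.5 with steps $(0,0)$ and sizes $(1,1)$. The maximum in (3) is $1\le2c$.

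If $r\ge2$, we use the sizes $N_k=\lfloor p_k\rfloor\ge p_k/2$ for $0\le k<r$, and $N_r=N_0=1$. The sum $N_0+\dots+N_{r-1}$ is less than $1+K$, hence at most $K$. We use the steps $s_1,\dots,s_{r-1}$ and $s_r'=-(s_1+\dots+s_{r-1})$. Since partial sums are nonnegative, $s'_r\le s_r$, so $\ell(s'_r)\le\ell(s_r)$. For every $k\le r$,
$$
\ell(s_k)^2\,\frac{N_{k-1}}{N_k}=2c^2\,\frac{p_k}{N_k}\cdot\frac{N_{k-1}}{p_{k-1}}\le4c^2 .
$$

In both cases $\nu_{\rm bias}\ge1/(2c)$. If the excursion has two steps, the ring has two groups and $N_0=1$, so also $\nu_{\rm any}\ge1/(2c)$. Taking infima over excursions proves (b).

**(c)** If $\ell(s)\ge ce^{\lambda s}$ for all $s$, then $b=\lambda^{-1}\ln v$ satisfies (2). Letting $\tau\downarrow\sigma(f)$ in Lem. 3.3 gives $\nu_{\rm bias}\le1/c_\ell$ for all $K$.

For the converse, let $\theta$ be the infimum of $\Pi_n^{1/n}$ over all sequences with sum zero and $n\ge2$. Take such a sequence and any $a>\Pi_n^{1/n}$. Choose $y_k>\ell(s_k)$ with $y_1\cdots y_n=a^n$, and set
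$$N_k=\big\lceil N(y_1\cdots y_k/a^k)^2\big\rceil$$
for an integer $N$. Then $N_0=N_n=N$, and $\sqrt{N_{k-1}/N_k}\to a/y_k$ as $N\to\infty$. For large $N$, the maximum in (3) is less than $a$. Lem. 3.5 therefore gives $\liminf_K\nu_{\rm bias}\ge1/\theta$.

It remains to show that $\theta\le c_\ell$. We may assume $\theta>0$. The sequences $(s,-s)$ then show that $\ell$ is everywhere positive. Let $\varphi=\ln(\ell/\theta)$. By the definition of $\theta$ and monotonicity, $\sum_k\varphi(s_k)\ge0$ whenever $\sum_k s_k\ge0$.

For $s,t>0$, apply this to $q$ copies of $-t$ and $\lceil qt/s\rceil$ copies of $s$, and let $q\to\infty$. We obtain
$$\varphi(s)/s\ge-\varphi(-t)/t .$$
Thus $\lambda=\sup_{t>0}(-\varphi(-t)/t)$ is finite. It is positive because $\varphi(-t)\to-\infty$. Together with $\varphi(0)\ge0$, this yields $\varphi(s)\ge\lambda s$ for all real $s$. Hence $\ell(s)\ge\theta e^{\lambda s}$, and $\theta\le c_\ell$.

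**(d)** As $K\to\infty$, $\kappa_2$ decreases to $\inf_s\sqrt{\ell(s)\ell(-s)}$. Apply (b). $\square$

**Derivation of Tab. 1 and Remark 2.** Put $R=2\sqrt K$. Choosing $b=\beta\ln v$ in Lem. 3.3, with $\beta>0$ and $\tau\downarrow2\sigma(f)$, gives
$$
\nu_{\rm bias}\le2\sup_{1/R\le r\le R}\frac{r}{\ell(\beta\ln r)} . \tag{4}
$$

*Bounded and hinge losses.* If $\ell\le M$, letting $s\to\infty$ gives $\kappa_2\le M/\sqrt K$. If $\ell(-t)=0$, taking $s=t$ gives $\kappa_2\le\ell(t)/\sqrt K$. Part (a) supplies the matching upper bound. For the clipped loss $\min(e^s,R)$, use (4) with $\beta=1$.

*Logistic loss.* With $\beta=1$, (4) gives $\nu_{\rm bias}\le2R/\log_2(1+R)$. Taking $s=\ln K$ gives $\kappa_2=O(\ln K/\sqrt K)$.

*The loss $\min(e^s,e^{as})$.* With $\beta=2/(1+a)$, (4) gives $\nu_{\rm bias}\le2R^{(1-a)/(1+a)}$. Taking $s=\ln K/(1+a)$ gives $\kappa_2\le K^{-(1-a)/(2+2a)}$.

*The loss $s+\sqrt{1+s^2}$.* Here $\ell(s)\ell(-s)=1$, so $\kappa_2=1$. Also $\max(1,2t)\le\ell(t)\le1+2t$ for $t\ge0$. The ratio in (4) is therefore at most $1+\beta$ for $r\le1$, at most $e$ for $1\le r\le e$, and at most $R/(\beta\ln R)$ for $e\le r\le R$. Taking $\beta=\sqrt{R/\ln R}$ gives $\nu_{\rm bias}=O(K^{1/4}/\sqrt{\ln K})$.

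Conversely, let $q=\lceil\log_2\sqrt K\rceil$ and $c=(3q/\sqrt K)^{1/2}$, which is at most 1 for large $K$. Consider one step $q/c$ followed by $q$ steps $-1/c$. Since $\ell(q/c)\le3q/c=c\sqrt K$ and $\ell(-1/c)\le c/2$, we have $\Pi_{k+1}\le c^{k+1}2^{-k}\sqrt K$. This excursion has cost at most $c$, which gives the matching lower bound.

*Exponential loss.* Part (c) gives $\nu_{\rm bias}\le1$. Lem. 3.5 with steps $(0,0)$ and sizes $(1,1)$ gives $\nu_{\rm any}\ge1$. $\square$

## F Proof of Props. 4.1 and 4.2

**Prop. 4.1.** Let classes 1 and 2 both be uniform on sites $x_3,\dots,x_K$. At $x_i$, set $f_1=f_2=0$ and $f_i=\eta>0$. Put the other classes on private sites. Since $\mathcal D_1=\mathcal D_2$, every classifier has $e_1+e_2\ge1$.

At $x_i$, the highest-scoring wrong class is $i$ for both labels. Let $H\to\infty$ and $\eta\downarrow0$. The entries in rows $3,\dots,K$ of the first two columns are at most $(2M+o(1))/(K-2)$, and all other entries tend to zero. The norm is at most $(2\sqrt2M+o(1))/\sqrt{K-2}$. $\square$

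**Prop. 4.2.** Put $n=K-1$. Every row and column of $\mathcal C$ has at most $n$ nonzero entries. With $\|\cdot\|_\infty$ the largest row sum, we get
$$\|\mathcal C\|_1\le\sqrt n\,\|\mathcal C\|_2,\qquad \|\mathcal C\|_2^2\le\|\mathcal C\|_1\|\mathcal C\|_\infty\le n\|\mathcal C\|_1^2 .$$
Hence $\mathrm{Err}(f)\le\sqrt n\,S(f)\le\sqrt n\,S(g)\le n\,\mathrm{Err}(g)$.

For the converse, let $u=1/(nN^2)$. Each class $i\ge2$ shares $N$ sites with class 1, and these $nN$ sites are distinct. Each has mass $(N-1)u$ under $\mathcal D_1$ and mass $u$ under $\mathcal D_i$. The remaining mass lies on private sites. Let $g$ be correct on the private sites and assign every shared site to class 1. It minimizes the average class error, and $\mathrm{Err}(g)=Nu$.

For any $f$, let $q$ be the number of unperturbed shared sites at which it misclassifies label 1. Under the identity attack, the first column of $\mathcal C$ sums to at least $q(N-1)u$, and the first row sums to at least $(nN-q)u$. Therefore
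$$
S(f)\ge\frac u{\sqrt n}\max\{q(N-1),\,nN-q\}\ge\sqrt n\,(N-1)u,
$$
and the second inequality is strict unless $q=n$.

This value is attained by modifying $g$ so that each class $i\ge2$ receives exactly one of its shared sites. Every minimizer thus has $q=n$, and so $\mathrm{Err}(f)\ge n(N-1)u$. $\square$

## G Proof of Prop. 4.3

Let $\ell(s)=e^s$. Then $\mathcal L^{f+b}=D\mathcal L^fD^{-1}$, where $D=\mathrm{diag}(e^{b})$. If some entry is infinite, both $\chi_p$ are infinite. Otherwise $\mathcal L^f$ is irreducible. By the Perron–Frobenius theorem, it has positive left and right eigenvectors $l$ and $r$ for its spectral radius $\rho$. Both $\chi_p$ are at least $\rho$.

For $b=\ln l$, all column sums equal $\rho$, so $\chi_1=\rho$. For $b=-\ln r$, all row sums equal $\rho$. For the midpoint $b=\frac12(\ln l-\ln r)$, the matrix $B=\mathcal L^{f+b}$ and its transpose both have the positive eigenvector $(\sqrt{l_jr_j})_j$ with eigenvalue $\rho$. The nonnegative matrix $B^\top B$ then has spectral radius $\rho^2$, so $\chi_2=\rho$.

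The same argument applies to $e^{\lambda s}$. Both norms are monotone on nonnegative matrices, so (ii) implies (i).

Now assume (i). Then $\inf_b\mathrm{Err}(f+b)\le\chi_1(f)\le C\sigma(f)$. By Prop. 3.1(c), there are $c,\lambda>0$ with $\ell(s)\ge ce^{\lambda s}$ for all $s$.

For the upper bound on $\ell$, take the example of Lem. 3.5 with steps $(0,0)$, sizes $(1,n)$, $G_0=\{1\}$ and $K=n+1$. For large $H$ we have $\|\mathcal L^f\|_1\le2$, so some $b$ has $\|\mathcal L^{f+b}\|_2\le3C$. Write $t_i=b_i-b_1$. The first column and the first row each have Euclidean norm at most $3C$, which gives
$$
\sum_{i=2}^{n+1}\Big(\frac{\ell(t_i)^2}{n^2}+\ell(-t_i)^2\Big)\le18C^2 .
$$
One of the $t_i$, which we call $a_n$, therefore satisfies $\ell(a_n)\le5C\sqrt n$ and $\ell(-a_n)\le5C/\sqrt n$. Comparing with $\ell(s)\ge ce^{\lambda s}$ yields
$$
\big|\lambda a_n-\tfrac12\ln n\big|\le\ln\frac{5C}c,\qquad\text{and hence}\qquad \ell(\pm a_n)\le\frac{25C^2}{c}\,e^{\pm\lambda a_n}.
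$$
By the first inequality, the points $\pm a_n$, for $n\ge1$, meet every interval of some fixed length $J$. By monotonicity, $\ell(s)\le(25C^2/c)\,e^{\lambda J}e^{\lambda s}$ for all $s$. $\square$

## H Proof of Prop. 4.4

Fix $w$. Throughout, $T$ is computed on the empirical distribution, and $\hat e_j$ is the empirical robust error of class $j$. Consider triples $(j,\tau,k)$, where $j$ is a class, $\tau\in\{1/m,2/m,\dots,1\}$, and $k\le m\sqrt K$ is a positive integer. There are at most $K^{3/2}m^2$ triples.

**Leaving out one class.** For each triple, consider the vectors $v$ of positive integers satisfying
$$v_j=k,\qquad T_i(v)<\tau v_i\quad\text{for all } i\ne j.$$
Since $T$ is monotone, this set is closed under coordinatewise minima. If it is nonempty, it has a least element $v^{j,\tau,k}$. Neither the set nor this element depends on the examples of class $j$.

Suppose the value of $\tau$ used to define $b_w$ is at most 1, and let $v$ be the corresponding vector. Since $\tau-\hat\sigma(f_w)\ge1/m$, Lem. 3.2 gives $v_j\le m\sqrt K$. We claim that
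$$
v=v^{j,\tau,v_j}\qquad\text{for every } j. \tag{5}
$$
The vector $v$ belongs to the set that defines $v'=v^{j,\tau,v_j}$, so $v'\le v$. It follows that $T_j(v')\le T_j(v)<\tau v_j=\tau v'_j$. Thus $v'$ satisfies all $K$ constraints, and the minimality of $v$ gives $v\le v'$. This proves (5).

**Concentration.** For each triple, let $Z$ be the positive part of $e_j-\hat e_j$, evaluated at $f_w+\ln v^{j,\tau,k}$. Put $Z=0$ if the defining set is empty. Given the examples outside class $j$, this classifier is fixed. Hoeffding's inequality gives $\mathbb P(Z>t)\le e^{-2mt^2}$, so
$$\mathbb E\,e^{mZ^2}\le1+\int_1^\infty y^{-2}\,dy=2 .$$
Let $\Delta_w$ be the maximum of $Z$ over all triples. Then $\mathbb E_{\mathcal S}\,e^{m\Delta_w^2}\le2K^{3/2}m^2$.

Lem. 3.3 with $c=1$ gives $\hat e_j(f_w+b_w)\le\tau$ for all $j$. Together with (5), this yields
$$
\mathrm{Err}(f_w+b_w)\le\tau+\Delta_w\le\hat\sigma(f_w)+\frac2m+\Delta_w . \tag{6}
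$$
If $\tau>1$, then (6) holds trivially.

**Change of measure.** By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,
$$\mathbb E_{w\sim P}\,e^{m\Delta_w^2}\le2K^{3/2}m^2/\delta.$$
On this event, Jensen's inequality and the Donsker–Varadhan inequality give, for every $Q$,
$$
m\,(\mathbb E_Q\Delta_w)^2\le\mathbb E_Q\big[m\Delta_w^2\big]\le D_{\rm KL}(Q\|P)+\ln\frac{2K^{3/2}m^2}{\delta}.
$$
Averaging (6) over $Q$ completes the proof. $\square$
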